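# The Over-smoothing Threshold of Finite-Precision Residual Graph Neural Networks under Heterophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Guo, Yang and Wang (2024) argued that deep linear graph convolution on their Heterophilous Stochastic Block Models (HSBM) keeps the classes separable until floating-point precision runs out. This paper determines how much class information finite-precision networks can keep on the bounded-degree HSBM. The layers are arbitrary and may use residual connections, provided that dropout also reaches the skip path. Firstly, at any depth, no such network can sustain more accuracy than reconstruction on the associated infinite tree. This holds even if its input and weights are chosen with knowledge of the graph and the labels. Secondly, a constant number of bits per node comes arbitrarily close to this bound, away from its discontinuities. Finally, we show that the trajectories of the neighbors of a node are asymptotically independent at almost every layer, from every initial state. The proof rests on a new entropy inequality for sparse random directed graphs.

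## 1. Introduction

Stacking graph convolution (GC) layers pushes node representations together, a phenomenon called over-smoothing (Li et al., 2018; Oono & Suzuki, 2020). Small differences can still be informative, however. Wang et al. (2024) introduced the HSBM, a directed random graph with an arbitrary heterophily pattern and node-wise topological noise. For dense graphs, they argued that linear GC keeps the classes separable at all depths. They attributed the collapse in their experiments to rounding, since it came after 22, 50 and 60 layers in three floating-point formats.

Subsequent theory treats one architecture at a time. Examples are linear networks with residual connections and normalization (Scholkemper et al., 2025), corrected convolutions at logarithmic depth (Chen et al., 2026), and message passing on the limiting tree (Baranwal, 2026). Such results leave open whether a better design would avoid the collapse: *which heterophily patterns over-smooth for every finite-precision network?*

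When the depth is fixed and the number of nodes $n$ grows, the computation takes place on a tree, and tree reconstruction gives a ceiling on the accuracy. This argument ends at depth of order $\log n$. Beyond it, messages travel around cycles, and the graph itself might serve as a memory. Residual connections make this a real possibility, because a node can hold a value until its neighbors refresh it. They also correlate a node with its neighbors, so the law of a single layer obeys no closed recursion. This raises a second question: *can depth and residual connections together store class information that the tree does not supply?*

We answer both questions for the bounded-degree HSBM.

1. For the impact of depth, the tree accuracy bounds the average accuracy over any $K$ consecutive layers, where $K$ does not depend on $n$ (Theorem 1). The bound covers every pattern, topological noise, input and choice of weights.
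2. For the impact of heterophily patterns, the bound is approached with a precision that does not grow with the depth (Theorem 2). For two symmetric classes, the threshold is exactly the boundary between the good and bad patterns of Wang et al. For five or more classes, some bad patterns survive.
3. For the mechanism, we prove the independence assumption of the dynamic cavity method at almost all times, for arbitrary finite-state dynamics with fading self-interaction (Theorem 3). The main tool extends the first-moment entropy inequality to local laws that are not assumed to occur on the graph (Theorem 4).

## 2. Preliminaries

**Notations.** Logarithms are natural. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation. For a sequence $(x^l)$, let $x^{[l,l+W)}=(x^l,\dots,x^{l+W-1})$. We use the *continuity of conditional entropy*: if $A$ takes at most $q$ values, then $H(A\mid B)$ is uniformly continuous in the joint law under $\mathrm{TV}$, with a modulus depending only on $q$ (Alicki & Fannes, 2004).

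**Finite-Precision Networks.** Node $i$ has a class $y_i\in[c]$, a list $\Gamma_i$ of in-neighbors, and a state in a finite set $\mathcal S$. The states evolve by

$$x_i^{l+1}=f_l\big(x_i^l,\;x^l_{\Gamma_i},\;u_i^l\big).\tag{1}$$

The seeds $u_i^l$ are i.i.d. with a law $\rho$ on a finite set and are independent of the graph. The layers $f_l$ are arbitrary functions. This covers GC with self-loops, attention, gating and residual connections in any fixed width and number format. The accuracy of layer $l$ is

$$\mathrm{Acc}_l=\max_{r:\mathcal S\to[c]}\frac1n\,\#\{i:r(x_i^l)=y_i\}.$$

**Reconstruction on Trees.** Kesten & Stigum (1966), Evans et al. (2000) and Sly (2011) studied when distant leaves carry information about the root. Jain et al. (2019) showed, for the binary symmetric channel, that messages with finitely many values approach the threshold but never reach it. Their positive result is the closest predecessor of Theorem 2.

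**Dynamics on Sparse Directed Graphs.** Treating the inputs of a node as independent goes back at least to Derrida & Pomeau (1986), and it underlies the dynamic cavity method (see Metz & Pérez Castillo, 2026). Local convergence justifies it on a fixed time horizon (Lacker et al., 2023). The published long-time results that we know concern particular monotone processes (Mountford & Valesin, 2010) or assume a contraction (Fraiman et al., 2023).

## 3. Bounded-Degree Heterophilous Stochastic Block Models

Each node has a *profile* $\alpha_i=(y_i;t_{i1},\dots,t_{id_i})$, which lists its class and the classes of its $d_i$ in-neighbors. The profiles are deterministic. The $a$-th entry of $\Gamma_i$ is a uniform node of class $t_{ia}$, independently over all $i$ and $a$.

**Assumption 1.** The empirical law of the profiles converges to a law $w$ with class proportions $\eta_k>0$ and finite mean degree $\bar D$.

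**Topological Noise.** In the HSBM, node $i$ draws the classes of its neighbors from $\hat{\mathbf m}_{y_i}+\boldsymbol\Delta_i$. Here $\hat{\mathbf m}_k$ is a row of the pattern $\hat{\mathbf M}$, and $\boldsymbol\Delta_i$ is the noise. Every pattern and admissible noise law gives a profile law $w$.

Bernoulli edges with probabilities $O(1/n)$ are also covered. Given the profiles, listed in random order, that graph is the above model conditioned on having no loops or repeated edges. This event has probability bounded below, so our conclusions hold there with probability $1-o(1)$.

**Assumption 2 (fading self-memory).** There is a fixed sequence $\beta_R\to0$ with the following property. For all $l$ and $R$, there is a set of seed words $u^{[l,l+R)}$ of probability at least $1-\beta_R$ on which $x_i^{l+R}$ does not depend on $x_i^l$, for any given states of the neighbors.

Coordinatewise dropout of rate $\theta$ on a state of width $m$, skip path included, gives $\beta_R=(1-\theta^m)^R$. Deterministic networks qualify if the skip path is cut at bounded intervals. Some condition of this kind is necessary, since the identity layer keeps its input forever. Assumption 2 places no restriction on how strongly a node responds to its neighbors.

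## 4. Theoretical Results

All proofs are in Appendix A.

### 4.1. Setting up the Baseline

Grow a random tree from a root whose class has law $\boldsymbol\eta$. Each node draws the classes of its children from $w$, conditioned on its own class.

**Definition 1.** Let $a_h$ be the optimal probability of guessing the class of the root from the shape of the first $h$ generations and the classes in generation $h$. The *tree accuracy* is the decreasing limit $a_\infty=\lim_h a_h$.

### 4.2. Impact of Stacking Arbitrarily Many Layers

**Theorem 1.** *Fix $w$, $\mathcal S$, $\rho$, $(\beta_R)$ and $\epsilon>0$. There are $K$ and $\gamma>0$ such that, for all large $n$ and every $L\ge0$, the following holds with probability at least $1-e^{-\gamma n}$. For all inputs $x^0\in\mathcal S^n$ and all sequences of layers satisfying Assumption 2,*

$$\frac1K\sum_{l=L}^{L+K-1}(\mathrm{Acc}_l-a_\infty)_+\le\epsilon .$$

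The depth $L$ may be any function of $n$. The input and the layers may be chosen after seeing the graph, the labels and the seeds. Thus every training procedure is covered. So is batch normalization, whose statistics only select the function $f_l$.

For a weight-tied network, the states form a Markov chain, and the depth can be sent to infinity before $n$.

**Corollary 1.** *For every $\epsilon>0$, with probability $1-o(1)$ over the graph, every stationary law of every such chain has expected accuracy at most $a_\infty+\epsilon$.*

### 4.3. Impact of Heterophily Patterns

Let $w^{(\delta)}$ be obtained from $w$ by redrawing the class of each child from $\boldsymbol\eta$, independently with probability $\delta$. Let $a_\infty^{(\delta)}$ be its tree accuracy.

**Theorem 2.** *Fix $\delta\in(0,1)$ and $\epsilon>0$. Let the inputs be independent noisy labels whose confusion matrix $B$ is close enough to the identity, in terms of $\delta$ and $\boldsymbol\eta$. There are a finite $\mathcal S$, a seed law and layers $f_0$ and $f_1=f_2=\cdots$, all ignoring the node's own state, such that for every fixed $l\ge1$,*

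$$\mathrm{Acc}_l\ge a^{(\delta)}_\infty-\epsilon\quad\text{with probability }1-o(1).$$

**Definition 2.** The *sustainable accuracy* $a^\star$ is the supremum of the numbers $a$ for which some fixed $\mathcal S$, $\rho$ and $(\beta_R)$ have the following property. For every $K$ there is $L=L(n)$ such that, with probability $1-o(1)$, some input and network have $\mathrm{Acc}_l\ge a$ for all $L\le l<L+K$.

**Corollary 2.** *We have*

$$\lim_{\delta\downarrow0}a_\infty^{(\delta)}\le a^\star\le a_\infty .$$

*In particular, $a^\star=a_\infty$ for the models $w^{(\delta)}$, for all but countably many $\delta$.*

Consider balanced classes, no topological noise, and constant or Poisson degrees, with

$$\hat{\mathbf M}=\lambda\mathbf I+(1-\lambda)\mathbf 1\mathbf 1^{\top}/c .$$

The one-layer separability gain of Wang et al. is then $F=\sqrt{\bar D}\,|\lambda|$. They call the pattern good if $F>1$ and bad if $F<1$.

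**Corollary 3.** *In this family:*

1. *If $F>1$, then $a^\star>1/c$.*
2. *If $c=2$ and $F<1$, then $a^\star=1/2$.*
3. *If $c\ge5$ and the degree is a constant $\bar D\ge2$, then $a^\star>1/c$ for some $\lambda$ with $F<1$.*

### 4.4. Impact of Precision

Theorem 1 fails in exact arithmetic, even at width one with two parameters per layer.

**Proposition 1.** *Suppose the mean-aggregation matrix $\mathbf P=\mathbf D^{-1}\mathbf A$ has distinct rows, and $x^0\in\mathbb R^n$ has a density. Almost surely there are real numbers $s_l,t_l$ such that the network*

$$x_i^{l+1}=\sin\big(t_l\exp(s_l(\mathbf Px^l)_i)\big)$$

*classifies every node correctly at every layer $l\ge1$, with a fixed readout.*

### 4.5. Independence of Neighbor Trajectories

For class-wise laws $\mu=(\mu_k)$ and a profile $\alpha=(y;t_1,\dots,t_d)$, write $\mu^\alpha=\mu_{t_1}\otimes\dots\otimes\mu_{t_d}$. Let $\Delta_{l,W}$ be the total variation distance between the following two laws:

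- the empirical law of $\big(\alpha_i,\,u_i^{[l,l+W)},\,x_{\Gamma_i}^{[l,l+W)}\big)$;
- the law $w\otimes\rho^{\otimes W}\otimes\mu^\alpha$, where $\mu_k$ is the empirical law of $x_j^{[l,l+W)}$ in class $k$.

**Theorem 3.** *For every fixed $W$, Theorem 1 holds with $(\mathrm{Acc}_l-a_\infty)_+$ replaced by $\Delta_{l,W}$.*

To state the main tool, color the nodes with finitely many colors $Z_i$, and call $(\alpha_i,Z_i,Z_{\Gamma_i})$ the *star* of $i$. A law $\pi$ on stars is *realizable* if, along a subsequence of $n$, with probability $e^{-o(n)}$ the graph has a coloring whose empirical star law is within $o(1)$ of $\pi$ in total variation. In a random star, the subscript $0$ denotes the center and $\partial$ denotes the list of neighbors.

**Theorem 4.** *Let $\mathbf Z=(\alpha,Z_0,Z_\partial)$ have a realizable law, and let $p(\cdot\mid z)$ be laws on a finite set $\Xi$. Suppose that, given $\mathbf Z$,*

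$$\xi_0\sim p(\cdot\mid Z_0),\qquad \xi_\partial\sim\bigotimes_{a=1}^d p(\cdot\mid Z_a),$$

*where $\xi_0$ and $\xi_\partial$ may be coupled in any way. Let $\mu_k$ be the law of $\xi_0$ given class $k$. Then*

$$\mathrm{KL}\big(\mathrm{Law}(\alpha,\xi_\partial)\,\|\,w\otimes\mu^\alpha\big)\le I(\xi_0;\mathbf Z\mid\alpha,\xi_\partial).\tag{2}$$

The left side measures the dependence among the neighbors. The right side measures the advice that a node needs to generate $\xi_0$ from its inputs.

For $\xi=Z$, (2) is a directed form of the first-moment inequalities of Bowen (2010) and Backhausz & Szegedy (2018). The new content is that $\xi$ need not come from a coloring of the graph. In our application, $\xi$ is a long piece of a trajectory. Only its first state needs advice, however long the piece is.

The proof uses the pinning method (Montanari, 2008; Coja-Oghlan et al., 2018) and a form of reverse hypercontractivity (Mossel et al., 2013). It also borrows from Subag (2024) the idea of constraining many replicas to be mutually uncorrelated.

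## 5. Conclusion and Future Work

On the bounded-degree HSBM, tree reconstruction determines the class information that finite-precision networks with fading self-memory can sustain. Neither depth nor residual connections raise this limit.

Several limitations remain. The constant $K$ is not explicit, and Theorem 1 does not exclude isolated exceptional layers. Theorem 2 is proved for each fixed number of layers. Finally, the direction of the edges matters. In an undirected graph, the two ends of an isolated edge can pass their labels back and forth forever.

## Appendix A. Theoretical Proofs

Theorem 1 is deduced from Theorem 3, and Theorem 3 from Theorem 4. The proof of Theorem 4 uses none of the other results.

### A.1. Proof of Theorem 1

Fix $h$ and $R$, and put $W=hR+1$. For a layer $l$ and $0\le j\le h$, let $\mu^{(j)}$ be the class-wise empirical laws of the states on the interval $[l+jR,\,l+hR]$.

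For $j\ge1$, define a map $F_j$ of a node's seeds and of its neighbors' states on interval $j-1$. It runs (1) from a fixed own state at the start of that interval and outputs the states on interval $j$. By Assumption 2, the output is the true trajectory unless the first $R$ seeds lie in a set of probability at most $\beta_R$.

Hence the empirical law of the class and the states on interval $j$ is within $\Delta_{l,W}+\beta_R$ of the following law. Draw a profile from $w$, draw independent inputs from $\mu^{(j-1)}$, and apply $F_j$ with fresh seeds. This operation is Lipschitz in total variation, with constant at most $\bar D/\min_k\eta_k$.

Iterating over $j$ gives a randomized computation on the tree of depth $h$. Its leaves receive independent inputs that depend only on their classes, so its accuracy is at most $a_h$. Therefore

$$\mathrm{Acc}_{l+hR}\le a_h+C_h(\Delta_{l,W}+\beta_R)+o(1),$$

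where $C_h$ does not depend on $R$.

Choose $h$ and then $R$ so that $a_h-a_\infty$ and $C_h\beta_R$ are both below $\epsilon/5$. Apply Theorem 3 with tolerance $\epsilon/(5C_h)$. By a union bound, its $K$ can be replaced by any fixed multiple. Take one with $hR/K<\epsilon/5$ and average over $l$. ∎

### A.2. Proof of Theorem 2

**The limiting posterior.** On the tree of $w^{(\delta)}$, the posteriors of the root class in Definition 1 form a backward martingale in $h$. Let $X$ be its limit, so that $a^{(\delta)}_\infty=\mathbb E\max_kX_k$. Let $\nu_k$ be the law of $X$ given class $k$, and put $\nu=\sum_k\eta_k\nu_k$. Then $d\nu_k/d\nu=x_k/\eta_k$.

Bayes' rule expresses the root posterior through the posteriors $X^{(a)}$ of its subtrees:

$$X_k\propto\sum_{t_1,\dots,t_d}w^{(\delta)}(k;t_1,\dots,t_d)\prod_{a=1}^d\frac{X^{(a)}_{t_a}}{\eta_{t_a}}.\tag{3}$$

The normalizing constant is at least $\delta^d\,w(\deg=d)$, so (3) passes to the limit in $h$. It follows that, under the original law $w$, the map (3) turns independent inputs with class-wise laws $(1-\delta)\nu_t+\delta\nu$ into an output with class-wise laws $\nu_k$.

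**Quantization.** Partition the simplex into finitely many cells of small diameter. Let $\hat x$ be the $\nu$-barycenter of the cell of $x$, and let $\Sigma$ be the covariance of $\hat X$. For small cells, $\Sigma$ is invertible on the span of $X-\boldsymbol\eta$, with a uniformly bounded inverse. For a cell $s$ of positive mass and barycenter $\hat x_s$, define

$$Q(s,dx)=(1-\delta)\,\nu(dx\mid s)+\Big[\delta+(1-\delta)\big\langle \hat x_s-\boldsymbol\eta,\ \Sigma^{-1}(x-\hat x)\big\rangle\Big]\nu(dx).$$

This is nonnegative for small cells, and it has total mass one because $\mathbb E(X-\hat X)=0$. If $s$ is the cell of a sample from $\nu_k$, then the output of $Q$ has $\nu$-density

$$\eta_k^{-1}\big[(1-\delta)\hat x+\delta\boldsymbol\eta+(1-\delta)(x-\hat x)\big]_k .$$

Its law is therefore $(1-\delta)\nu_k+\delta\nu$.

**The layers.** The layer $f_1$ applies $Q$ independently to each neighbor's cell, applies (3), and outputs a cell. It preserves the class-wise cell laws exactly.

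The layer $f_0$ passes each neighbor's noisy label through $B^{-1}\big((1-\delta)\mathbf I+\delta\mathbf 1\boldsymbol\eta^\top\big)$, which is a stochastic matrix when $B$ is near the identity. From the resulting class $t$ it draws a sample of $\nu_t$. It then applies (3) and outputs a cell.

Each layer is a mixture of deterministic maps, and its class-wise output laws form a finite-dimensional vector. By Carathéodory's theorem, a finite mixture has the same output laws. So finitely many seed values suffice.

For fixed $l$, the depth-$l$ in-neighborhoods of two uniform nodes converge to independent trees. By Chebyshev's inequality, $\mathrm{Acc}_l$ converges in probability to $\mathbb E\max_k\hat X_k$. For small cells, this exceeds $a_\infty^{(\delta)}-\epsilon$. ∎

### A.3. Proofs of the Corollaries and Proposition 1

**Corollary 1.** By Markov's inequality, outside a set of graphs of probability $e^{-\gamma n/2}$, the conclusion of Theorem 1 fails with probability at most $e^{-\gamma n/2}$ over the seeds. Start the chain from a stationary law. All $K$ layers then have the same law. ∎

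**Corollary 2.** The bounds are Theorems 1 and 2. An observer can simulate a larger $\delta$ by replacing subtrees with independent ones. Thus $a_\infty^{(\delta)}$ is monotone in $\delta$ and has at most countably many jumps. ∎

**Corollary 3.** Passing to $w^{(\delta)}$ replaces $\lambda$ by $(1-\delta)\lambda$. Apply Corollary 2 with the following known facts.

- If $\bar D\lambda^2>1$, then $a_\infty>1/c$ (Kesten & Stigum, 1966).
- If $c=2$ and $\bar D\lambda^2<1$, then $a_\infty=1/2$ (Evans et al., 2000).
- If $c\ge5$ and the degree is constant, there is $\lambda^+<\bar D^{-1/2}$ such that $a_\infty>1/c$ for all $\lambda>\lambda^+$ (Sly, 2011). ∎

**Proposition 1.** Almost surely $\mathbf Px^0$ has distinct entries. If $v$ has distinct entries, then the numbers $e^{sv_i}$ are rationally independent for all but countably many $s$. For such $s$, Kronecker's theorem shows that the vectors $(\sin(te^{sv_i}))_i$, $t\in\mathbb R$, are dense in $[-1,1]^n$.

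Assign disjoint open subintervals of $[-1,1]$ to the classes. Consider the vectors $x$ such that each $x_i$ lies in the interval of $y_i$ and $\mathbf Px$ has distinct entries. They form a nonempty open set, so each layer can map into it. ∎

### A.4. Proof of Theorem 3

Suppose the theorem fails for some $W_0$ and $\epsilon$. The state at layer $L$ can be regarded as an input, so we may take $L=0$.

#### A.4.1. Limit Laws

For every $K$, the failure event has probability $e^{-o(n)}$ along a subsequence. Consider the empirical laws of $(\alpha_i,u_i,x_i,x_{\Gamma_i})$ over the layers $[0,2K)$. They form a tight family by Assumption 1. By the pigeonhole principle and a diagonal argument, there is a law $\pi_K$ such that, along a subsequence, with probability $e^{-o(n)}$ some failing trajectory has empirical law within $o(1)$ of $\pi_K$.

Write a sample of $\pi_K$ as $(\alpha,u,x_0,x_\partial)$, and put

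$$v_W(l)=\big(\alpha,\;u^{[l,l+W)},\;x_\partial^{[l,l+W)}\big).$$

The marginal law of $u$ is $\rho^{\otimes2K}$, since deviations from it are exponentially unlikely. By continuity, $\pi_K$ has three properties:

- **(a)** The average of $\Delta_{l,W_0}$ over $l<K$ is at least $\epsilon$.
- **(b)** The window $x_0^{[l,l+W)}$ is a function of $x_0^l$ and $v_W(l)$.
- **(c)** $H\big(x_0^{l+R}\mid v_R(l)\big)\le\beta_R\log|\mathcal S|$.

Let $\mu$ be the class-wise laws of the whole path $x_0$, and put $\pi^*=w\otimes\rho^{\otimes 2K}\otimes\mu^\alpha$. We claim that

$$\mathrm{KL}\big(\mathrm{Law}(\alpha,u,x_\partial)\,\|\,\pi^*\big)\le\log|\mathcal S|.\tag{4}$$

Let $\phi(\alpha,u,x_\partial)$ be bounded and vanish for degrees above $D$. Fix one of the finitely many restrictions of the layers to degrees at most $D$. Sum $\exp\sum_i\phi(\alpha_i,u_i,x_{\Gamma_i})$ over all assignments of paths whose class-wise laws are within $o(1)$ of $\mu$ and which obey (1) at the nodes of degree at most $D$.

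For a fixed assignment, the expectation factorizes over the nodes. For $d_i\le D$, the law of $x_{\Gamma_i}$ is pointwise at most $\mu^{\alpha_i}+o(1)$, and exactly $|\mathcal S|$ paths $x_i$ obey (1) for given inputs and seeds. Summing over the paths and using Jensen's inequality, the expected sum is at most

$$\exp\Big(n\big[\log|\mathcal S|+\log\mathbb E_{\pi^*}e^{\phi}+2K\log|\mathcal S|\cdot w(\deg>D)+o(1)\big]\Big).$$

For one of the restrictions, the sum is at least $\exp(n\,\mathbb E_{\pi_K}\phi-o(n))$ with probability $e^{-o(n)}$. Apply Markov's inequality and let $D\to\infty$ with $\phi$ fixed. The variational formula for $\mathrm{KL}$ gives (4).

#### A.4.2. Information That Persists in Time

Let $T,T_1,T_2,\dots$ be independent uniform times in $\{0,\dots,K-1\}$, independent of the sample from $\pi_K$. For the rest of A.4, entropies and distances are computed given the times and then averaged over them. We then let $K\to\infty$ along a fixed nonprincipal ultrafilter. Shifting $T$ by a constant does not change these limits.

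Call $Y$ *static* if it is a function of the sample and of a fixed number of the $T_j$, with entropy bounded in $K$. The profile $\alpha$ is static because $\bar D<\infty$. Put

$$J_W=\sup_{Y\text{ static}}I(v_W(T);Y).$$

**Lemma 1.** *Let $V(l)$ be $v_W(l)$ or $x_0^{[l,l+W)}$. As $m\to\infty$,*

$$H\big(V(T)\mid V(T_1),\dots,V(T_m)\big)\ \downarrow\ \inf_{Y\text{ static}}H(V(T)\mid Y).$$

*Moreover, $J_W=o(W)$.*

*Proof.* Let $Y$ be static. For large $m$, exchangeability gives

$$I\big(V(T);Y\mid V(T_1),\dots,V(T_m)\big)=I\big(V(T_{m+1});Y\mid V(T_1),\dots,V(T_m)\big).$$

These terms sum to at most $H(Y)$, so they tend to zero. Hence the limit in the lemma is at most $H(V(T)\mid Y)$. The conditioning variables are themselves static, which proves the first claim.

The sequence $H(v_W(T))$ is subadditive in $W$, so it equals $h_*W+o(W)$ for some $h_*$. For static $Y$ and every $j$,

$$j\,H(v_W(T)\mid Y)\ge H(v_{jW}(T)\mid Y)\ge H(v_{jW}(T))-H(Y).$$

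Letting $j\to\infty$ gives $H(v_W(T)\mid Y)\ge h_*W$. Thus $J_W=o(W)$. ∎

#### A.4.3. Applying Theorem 4

Fix $W$. Write $\xi_0$, $\xi_\partial$ and $\bar u$ for the windows of $x_0$, $x_\partial$ and $u$ on $[T,T+W)$.

Color each node by its class and its state windows at $T_1,\dots,T_m$. For each $K$ and each choice of the times, the resulting star $\mathbf Z$ has a realizable law. Let $p(\cdot\mid z)$ be the law of $\xi_0$ given $Z_0=z$. Let $Y_m$ consist of $\mathbf Z$ and $v_W(T_1),\dots,v_W(T_m)$.

By Lemma 1, $I(\xi_0;Y_m\mid Z_0)\to0$ as $m\to\infty$. Pinsker's inequality gives

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\xi_0\mid Y_m),\ p(\cdot\mid Z_0)\big)\to0.\tag{5}$$

Next compare the conditional laws of $v_W(T)$ given $v_W(T_1),\dots,v_W(T_m)$ under $\pi_K$ and under $\pi^*$. By (4) and the chain rule, their expected relative entropies sum over $m$ to at most $\log|\mathcal S|$. So they tend to zero.

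Under $\pi^*$, the conditional law of $(\bar u,\xi_\partial)$ is $\rho^{\otimes W}\otimes\bigotimes_ap(\cdot\mid Z_a)$ unless the windows overlap, which has probability $O(mW/K)$. By Lemma 1, conditioning further on $Y_m$ adds vanishing information. Hence

$$\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(\bar u,\xi_\partial\mid Y_m),\ \rho^{\otimes W}\otimes\bigotimes_ap(\cdot\mid Z_a)\Big)\to0.\tag{6}$$

We now bound the right side of (2). By (b),

$$I(\xi_0;\mathbf Z\mid\alpha,\xi_\partial)\le I(\bar u;Y_m\mid\alpha,\xi_\partial)+I\big(x_0^T;Y_m\mid v_W(T)\big).$$

The first term tends to zero by (6) and the continuity of conditional entropy. In the second term, shift $T$ by $R$ and use (c). That term is then at most

$$\beta_R\log|\mathcal S|+I\big(v_R(T);Y_m\mid v_W(T+R)\big).$$

The last mutual information equals $I(v_{W+R}(T);Y_m)-I(v_W(T);Y_m)$. Lemma 1 therefore gives

$$\limsup_{m\to\infty} I(\xi_0;\mathbf Z\mid\alpha,\xi_\partial)\le\beta_R\log|\mathcal S|+J_{W+R}-J_W.\tag{7}$$

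By convexity, (5) and (6) also hold with $\mathbf Z$ in place of $Y_m$. Given $\mathbf Z$ and the times, use maximal couplings to modify $\xi_0$ and $\xi_\partial$ so that they have exactly the marginals required by Theorem 4. The probability of a change tends to zero as $m\to\infty$. The alphabet $\mathcal S^W$ is fixed, so (7) remains true.

Let $\Delta_W$ be the limiting average of $\Delta_{T,W}$. By (6), $\bar u$ is asymptotically independent of $(\alpha,\xi_\partial)$. Theorem 4, with Pinsker's and Jensen's inequalities, now yields

$$2\Delta_W^2\le\beta_R\log|\mathcal S|+J_{W+R}-J_W .$$

The left side is nondecreasing in $W$. Since $J_W$ is nondecreasing and $o(W)$, we have $\liminf_W(J_{W+R}-J_W)=0$. Letting $R\to\infty$ gives $\Delta_{W_0}=0$, which contradicts (a). ∎

### A.5. Proof of Theorem 4

We study a weighted count of $N$ simultaneous assignments of $\xi$ to the graph. If (2) fails, its logarithm is at most $Cn-c_1Nn$. We then show that it is at least $-Cn$, with constants independent of $N$.

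#### A.5.1. Two Lemmas

**Lemma 2.** *Fix a finite set $\Omega$ and an integer $D$. For large $n$, with probability at least $1-e^{-n}$,*

$$\sum_{\zeta\in\Omega^n}\prod_i k_i(\zeta_i\mid\zeta_{\Gamma_i})\le e^n$$

*for all families of Markov kernels $k_i$ that ignore their input when $d_i>D$.*

*Proof.* The sum is multilinear in the kernels, so it suffices to treat deterministic ones. There are at most $e^{Cn}$ such families. Fix one, and call the sum $S$. For an integer $j$, with $k_i$ acting coordinatewise,

$$\mathbb ES^j=\sum_{\zeta\in(\Omega^j)^n}\prod_i\mathbb P\big(k_i(\zeta_{\Gamma_i})=\zeta_i\big).$$

The law of $k_i(\zeta_{\Gamma_i})$ depends on $\zeta$ only through its class-wise empirical laws. For each value of these, the terms sum to at most one. Thus $\mathbb ES^j\le(n+1)^{c|\Omega|^j}$. Take $j>C+1$, and apply Markov's inequality and a union bound. ∎

**Lemma 3.** *Let $\Pi$ be a law on a product of two finite sets, with marginals $p$ and $P$ and all entries at least $\tau>0$. Put $\psi=\Pi^{\otimes N}/(p^{\otimes N}\otimes P^{\otimes N})$. For all laws $m$ and $Q$ on the respective $N$-th powers,*

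$$\sum_bQ(b)\log\sum_am(a)\psi(a,b)\ \ge\ -\frac4{\tau^3}\Big[\mathrm{KL}(m\|p^{\otimes N})+\mathrm{KL}(Q\|P^{\otimes N})\Big].$$

*Proof.* For any coupling $\Pi'$ of $m$ and $Q$, Jensen's inequality bounds the left side below by

$$\mathrm{KL}(m\|p^{\otimes N})+\mathrm{KL}(Q\|P^{\otimes N})-\mathrm{KL}(\Pi'\|\Pi^{\otimes N}).$$

It suffices to find $\Pi'$ for which $\mathrm{KL}(\Pi'\|\Pi^{\otimes N})$ is at most $4/\tau^3$ times the bracket.

Let $N=1$ and $t=\|m-p\|_1+\|Q-P\|_1$. If $t\le\tau$, take $\Pi'=\Pi+m\otimes Q-p\otimes P$. Its relative entropy is at most its $\chi^2$-divergence, which is at most $t^2/\tau$. Otherwise take $\Pi'=m\otimes Q$, whose relative entropy is at most $\log(1/\tau)\le t^2/\tau^3$. By Pinsker's inequality, $t^2$ is at most four times the bracket.

For general $N$, couple $m(\cdot\mid a_{<r})$ and $Q(\cdot\mid b_{<r})$ in this way for $r=1,\dots,N$, and use the chain rule. ∎

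#### A.5.2. Setting up the Count

We may assume that colors determine classes. Suppose (2) fails. Redraw each of $\xi_0,\dots,\xi_d$ uniformly, independently with a small probability. The hypothesis is preserved, with a new $p$. The failure is also preserved, by lower semicontinuity of $\mathrm{KL}$ and continuity of conditional entropy. So we may assume that all conditional laws of $(\xi_0,\xi_\partial)$ are strictly positive.

Let $\Pi_{\mathbf z}$ and $\Pi_\alpha$ be the laws of $(\xi_0,\xi_\partial)$ given the star and given the profile, respectively. On null profiles, let $\Pi_\alpha$ be uniform. Define

$$g_{\mathbf z}(\xi_0,\xi_\partial)=\log\frac{\Pi_\alpha(\xi_0,\xi_\partial)}{\mu^\alpha(\xi_\partial)\,\Pi_{\mathbf z}(\xi_0\mid\xi_\partial)} .$$

As $D\to\infty$, $\mathbb E[g;\,d\le D]$ tends to the left side of (2) minus the right side. This limit exceeds $4\delta$ for some $\delta>0$. Choose constants in the following order:

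1. $\sigma>0$ such that $\sum_{j\le\sigma n}\binom nj|\Xi|^j\le e^{\delta n/3}$;
2. $D$ such that $w(\deg>D)<\sigma/2$ and $\mathbb E[g;\,d\le D]>4\delta$;
3. $\sigma'\in(0,\sigma/2)$ such that $\sigma'\max|g|<\delta/2$, the maximum being over stars of positive mass and degree at most $D$;
4. $\epsilon\in(0,\log2)$ such that $2\epsilon D\le\delta/3$.

Now fix a large integer $N$. **The constants $C$ and $c_1$ below do not depend on $N$ or $n$.**

For a set $A$ of nodes of degree at most $D$, put

$$U_A=\sum_{\xi}\ \prod_{i\in A}\frac{\Pi_{\alpha_i}(\xi_i,\xi_{\Gamma_i})}{\mu^{\alpha_i}(\xi_{\Gamma_i})}.$$

The sum is over those $\xi\in\Xi^n$ whose empirical law in each class $k$ is pointwise at most $e^{2\epsilon}\mu_k$. The neighbor lists are independent, so $\mathbb EU_A\le e^{2\epsilon Dn}|\Xi|^{n-|A|}$.

Call the graph *good* if $U_A\le e^{\delta n}$ whenever $|A|\ge(1-\sigma)n$, and the conclusion of Lemma 2 holds for $\Omega=\Xi^N$. By the choice of constants, the graph is good except with exponentially small probability.

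**Fixing the coloring.** By realizability, with probability $e^{-o(n)}$ the graph is good and has a coloring whose star law is within $o(1)$ of that of $\mathbf Z$. There are at most $e^{Cn}$ choices for the colors $Z_i$ together with the stars $\mathbf z_i$ of the nodes of degree at most $D$. Fix a choice that occurs on a good graph with probability at least $e^{-Cn}$.

Let $V$ be the set of nodes of degree at most $D$ whose prescribed star has positive limiting mass. Every color in such a star has positive limiting frequency, since otherwise the prescription would have probability $e^{-\omega(n)}$.

Let $\mathbb P^*$ be the law of the graph given that the nodes of $V$ have their prescribed stars. Under $\mathbb P^*$, their neighbors are independent and uniform among the nodes of the prescribed colors. Let $\mathbb Q$ be $\mathbb P^*$ conditioned on the graph being good. Then

$$\mathbb Q\le e^{Cn}\,\mathbb P^*.\tag{8}$$

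**The replicas.** Let $\mathcal X\subset(\Xi^N)^n$ consist of those $\zeta$ whose empirical law on each color $z$ of positive frequency is pointwise at most $e^{\epsilon}p(\cdot\mid z)^{\otimes N}$.

Put $p_i=p(\cdot\mid Z_i)^{\otimes N}$. For $i\in V$, factor the law of $N$ independent copies as

$$\Pi_{\mathbf z_i}^{\otimes N}(a,b)=P_i(b)\,k_i(a\mid b).$$

By hypothesis, its first marginal is $p_i$, and $P_i$ is a product over the neighbors. Hence, for each fixed $\zeta\in\mathcal X$,

$$\mathrm{Law}_{\mathbb P^*}(\zeta_{\Gamma_i})\le2^DP_i .\tag{9}$$

For $A\subset V$, define

$$\Phi_A=\sum_{\zeta\in\mathcal X}\ \prod_{i\in A}k_i(\zeta_i\mid\zeta_{\Gamma_i})\prod_{i\notin A}p_i(\zeta_i).$$

Order $V$ uniformly at random, independently of the graph. Let $A_s$ be its first $s$ nodes, and put $s_*=|V|-\lceil\sigma'n\rceil$.

#### A.5.3. Upper Bound

Fix $A\subset V$ of size $s_*$. For large $n$ we have $|A|\ge(1-\sigma)n$ and $\sum_{i\in A}\mathbb E_{\Pi_{\mathbf z_i}}g_{\mathbf z_i}\ge3\delta n$. Split $\Phi_A$ according to whether

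$$G(\zeta)=\sum_{i\in A}\sum_{r=1}^Ng_{\mathbf z_i}(\zeta_i^r,\zeta^r_{\Gamma_i})$$

is at least $2\delta Nn$.

Each replica $\zeta^r$ of a point of $\mathcal X$ occurs in the sum defining $U_A$. Multiplying a term of $\Phi_A$ by $e^{G}$ gives at most the product of the $N$ corresponding terms of $U_A$. So, on a good graph, the part with $G\ge2\delta Nn$ is at most

$$e^{-2\delta Nn}U_A^N\le e^{-\delta Nn}.$$

For the other part, apply (9) and then drop the constraint $\zeta\in\mathcal X$. Its $\mathbb P^*$-expectation is at most $2^{Dn}$ times the probability that $G<2\delta Nn$ when all the pairs $(\zeta^r_i,\zeta^r_{\Gamma_i})$ are drawn independently from the laws $\Pi_{\mathbf z_i}$. By Hoeffding's inequality, this probability is at most $e^{-c_1Nn}$ for some $c_1\in(0,\delta)$.

With (8) and Jensen's inequality, we obtain

$$\mathbb E_{\mathbb Q}\log\Phi_{A_{s_*}}\le Cn-c_1Nn .\tag{10}$$

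#### A.5.4. Lower Bound

Work under $\mathbb Q$, and fix $s<s_*$. Condition on $A=A_s$, on the neighbor lists of the nodes in $A$, and on the next node $i$. Let $\kappa_s$ be the relative entropy of the conditional law of $\Gamma_i$ with respect to its law under $\mathbb P^*$. By (8) and the chain rule,

$$\sum_s\mathbb E\kappa_s\le Cn.\tag{11}$$

Draw $\zeta\in\mathcal X$ with probability proportional to its term in $\Phi_A$, conditionally independently of $\Gamma_i$. Put $\psi_i(a,b)=k_i(a\mid b)/p_i(a)$. Then

$$\Phi_{A\cup\{i\}}/\Phi_A=\mathbb E_\zeta\,\psi_i(\zeta_i,\zeta_{\Gamma_i}).$$

Let $\Lambda$ bound $\max\psi_i/\min\psi_i$ for all $i\in V$. It depends on $N$ but not on $n$.

**Pinning.** Draw a uniform integer in $\{0,\dots,N'-1\}$, and then that many independent uniform $D$-tuples of nodes. Let $\omega$ consist of these tuples and the values of $\zeta$ on them. For a list $J$ of $d_i$ nodes, let $m_i^\omega$ and $m_J^\omega$ be the laws of $\zeta_i$ and $\zeta_J$ given $\omega$. Define

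$$\mathrm{err}(J)=\mathbb E_\omega\mathrm{TV}\big(\mathrm{Law}(\zeta_i,\zeta_J\mid\omega),\ m_i^\omega\otimes m_J^\omega\big).$$

By the chain rule, $I(\zeta_i;\zeta_J\mid\omega)$ averages to at most $N\log|\Xi|/N'$ over a uniform $J$. The $\mathbb P^*$-law of $\Gamma_i$ has bounded density with respect to the uniform law. By Pinsker's inequality, we can therefore choose $N'$, independently of $n$, so that the $\mathbb P^*$-average of $\mathrm{err}(\Gamma_i)$ is at most $e^{-\Lambda}$. The variational formula for $\mathrm{KL}$ then gives, under the actual conditional law of $\Gamma_i$,

$$\Lambda\,\mathbb E\,\mathrm{err}(\Gamma_i)\le\kappa_s+1.\tag{12}$$

**One increment.** Apply Jensen's inequality over $\omega$. Then replace the joint law of $(\zeta_i,\zeta_{\Gamma_i})$ by $m_i^\omega\otimes m_{\Gamma_i}^\omega$. This changes the logarithm by at most $\Lambda$ times the total variation distance, which (12) controls. Apply Jensen's inequality again over $\zeta_{\Gamma_i}$. With $Q^\omega=\mathbb E_{\Gamma_i}m^\omega_{\Gamma_i}$, we get

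$$\mathbb E_{\Gamma_i}\log\frac{\Phi_{A\cup\{i\}}}{\Phi_A}\ \ge\ \mathbb E_\omega\sum_bQ^\omega(b)\log\sum_am_i^\omega(a)\psi_i(a,b)\ -\ \kappa_s-1 .$$

By (9) and data processing, $\mathrm{KL}(Q^\omega\|P_i)\le\kappa_s+D\log2$. The constant in Lemma 3 does not depend on $N$, so

$$\mathbb E_{\Gamma_i}\log\frac{\Phi_{A\cup\{i\}}}{\Phi_A}\ \ge\ -C\big[\mathbb E_\omega\mathrm{KL}(m_i^\omega\|p_i)+\kappa_s+1\big].\tag{13}$$

**The remaining nodes.** Fix the values of $\zeta$ outside $A$, and apply Lemma 2 with constant kernels there. This gives $\Phi_A\le e^n$. It also shows that the law of $\zeta_{A^c}$ is pointwise at most $e^n\Phi_A^{-1}\prod_{j\notin A}p_j$.

Conditioning on $\omega$ adds at most $N'DN\log|\Xi|\le n$ to the expected relative entropy. By superadditivity of relative entropy against a product law,

$$\sum_{j\notin A}\mathbb E_\omega\mathrm{KL}(m_j^\omega\|p_j)\le2n-\log\Phi_A.\tag{14}$$

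The next node is uniform among at least $\sigma'n$ nodes, independently of the graph. Put $\ell_s=\mathbb E[2n-\log\Phi_{A_s}]\ge0$. Then (13) and (14) give

$$\ell_{s+1}\le\Big(1+\frac Cn\Big)\ell_s+C(\mathbb E\kappa_s+1).$$

By the law of large numbers, $\Phi_\emptyset\to1$, so $\ell_0\le3n$. Together with (11), Gronwall's inequality gives $\ell_{s_*}\le Cn$. That is,

$$\mathbb E_{\mathbb Q}\log\Phi_{A_{s_*}}\ge-Cn .$$

For large $N$, this contradicts (10). ∎
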